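\documentclass[leqno]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{A note on independent cuts and edge subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note gives short proofs of the hardness results of [Cao and Yang, A note
on anti-coordination and social interactions, arXiv:1201.0410]. They concern the
maximum independent cut problem, which asks for a largest cut among those with
an independent side. We observe that once every edge of a graph is subdivided
twice, some maximum cut has an independent side. This single observation shows
that the problem is NP-hard, and that it is APX-hard when all degrees are at
most three, and hence when they are at most four. For general graphs with $n$
nodes, a degree count excludes polynomial time approximation within
$n^{1-\epsilon}$ for every fixed $\epsilon>0$, unless P=NP.
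\end{abstract}

\section{Introduction}
In the anti-coordination game of Bramoull\'{e} (2007), the players are the nodes
of a graph $G=(N,E)$. Each of them takes one of two actions, $A$ or $B$, and
prefers to differ from her neighbors. On each edge, answering $B$ with $A$
rather than with $B$ gains $\pi_A>0$, and answering $A$ with $B$ rather than
with $A$ gains $\pi_B>0$. The pure Nash equilibria are the local minima of the
frustration
\begin{equation*}
\varphi=\pi_A n_{BB}+\pi_B n_{AA},
\end{equation*}
where $n_{AA}$ and $n_{BB}$ count the edges whose two ends both play $A$ and
both play $B$, respectively.

For $\pi_A=\pi_B$, finding a global minimum of $\varphi$ is the MAX-CUT problem.
Bramoull\'{e} conjectured that the task remains NP-hard for $\pi_A\gg\pi_B$. In
that case the $B$ players of an equilibrium form a maximal independent set, and
one arrives at the following problem, named by Cao and Yang (2012). We say that
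a set of nodes $C$ {\it cuts} an edge if it contains exactly one of its ends,
and we write $e_G(C)$ for the number of edges of $G$ that $C$ cuts.

\medskip\hrule
\begin{center}The maximum independent cut problem\end{center}

{\bf Input.} An undirected graph $G$.

{\bf Output.} A set $C$ of nodes that is independent and maximal under
inclusion.

{\bf Objective.} To make $e_G(C)$ as large as possible. The optimum is denoted
by $OPT(G)$.
\medskip\hrule\medskip

Cao and Yang confirmed the conjecture by a reduction from the maximum
independent set problem, from which they also infer an $n^{1-\epsilon}$
inapproximability bound. They then proved that the problem is MAXSNP-hard when
all degrees are at most four, and that in this case no ratio below $1+1/42231$
is achievable unless P=NP. That proof is a second reduction, from MAX-2SAT with
bounded occurrences. It uses variable gadgets and clause gadgets, an analysis of
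the clause gadget in four cases, and an exchange argument on optimal solutions.
We know of no other published proof.

We obtain both the NP-hardness and the bounded degree results by replacing each
edge of a MAX-CUT instance with a path of three edges. The degree bound drops to
three, and the constant rises to $1+1/1659$. It is well known that this
operation increases the maximum cut by two per edge (see D\'{\i}az and
Kami\'{n}ski, 2007; Kami\'{n}ski, 2012), and Poljak (1974) used it for
independent sets. What we add is that the new maximum cut can be chosen with an
independent side. For the $n^{1-\epsilon}$ bound we keep Cao and Yang's idea of
joining a clique to the graph, but we use a smaller clique.

\section{The results}
Every edge that meets an independent set is cut by it. Hence, writing $d_G(v)$
for the degree of $v$,
\begin{equation}
e_G(C)=\sum_{v\in C}d_G(v)\qquad\text{for every independent set }C.\label{deg}
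\end{equation}
In particular, extending an independent set to a maximal one never lowers its
value, so $OPT(G)$ is the maximum of $e_G$ over all independent sets.

\begin{theorem}\label{np}
It is NP-hard to find a maximum independent cut.
\end{theorem}

\begin{proof}
We reduce from unweighted MAX-CUT, which is NP-hard (Garey, Johnson and
Stockmeyer, 1976). Let $G=(N,E)$ have $m$ edges and a maximum cut of size $M$.
Form $G'$ by replacing each edge $uv$ with a path $u,a,b,v$ through two new
nodes.

If a set $C$ of nodes of $G'$ cuts all three edges of this path, then membership
in $C$ alternates along the path, and so $C\cap N$ cuts $uv$. Summing over the
paths, we get for every $C$
\begin{equation}
e_{G'}(C)\leq 2m+e_G(C\cap N).\label{up}
\end{equation}

Conversely, take $S\subseteq N$ with $e_G(S)=M$. On each path that has an end
outside $S$, call one such end $u$ and mark its neighbor $a$ on the path. Let
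$C$ consist of $S$ and the marked nodes. This set is independent, because no two
nodes of $N$ are adjacent in $G'$, and the two neighbors $u$ and $b$ of a marked
node lie outside $C$. As Fig.~1 shows, $C$ cuts three edges of the path when $S$
cuts $uv$, and two otherwise. So $e_{G'}(C)=2m+M$, and together with (\ref{up})
this gives
\begin{equation}
OPT(G')=2m+M.\label{opt}
\end{equation}
Thus $M$ can be read off from a maximum independent cut of $G'$.\qed
\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
ends in $S$ & the path $u,a,b,v$ & edges cut\\ \hline
neither  & $\circ-\bullet-\circ-\circ$   & 2\\
$v$ only & $\circ-\bullet-\circ-\bullet$ & 3\\
both     & $\bullet-\circ-\circ-\bullet$ & 2
\end{tabular}
\caption{The set $C$ (black nodes) on a subdivided edge.}
\end{figure}

We turn to approximation on general graphs. Zuckerman (2007), derandomizing a
result of H{\aa}stad (1999), proved that for every fixed $\delta>0$ it is
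NP-hard to approximate the maximum clique of an $n$-node graph within
$n^{1-\delta}$. By complementation, the same holds for the maximum independent
set.

\begin{theorem}\label{dense}
Fix $0<\epsilon<1$. Unless P=NP, no polynomial time algorithm approximates the
maximum independent cut of every $n$-node graph within a ratio
$O(n^{1-\epsilon})$.
\end{theorem}

\begin{proof}
Let $G$ have $n$ nodes and a largest independent set of size $k$. Form $H$ by
adding a clique of $n$ new nodes, each adjacent to all nodes of $G$. Then $H$
has $2n$ nodes, and all its degrees lie between $n$ and $2n$. If $C$ is a
solution for $H$ within ratio $r$, then (\ref{deg}) gives
\begin{equation*}
nk\leq OPT(H)\leq r\,e_H(C)\leq 2nr\,|C|.
\end{equation*}
Either $C$ lies in $G$, or it is a single new node, which we replace with any
node of $G$. In both cases we hold an independent set of $G$ of size at least
$k/(2r)$. If $r=O((2n)^{1-\epsilon})$, then $2r\leq n^{1-\epsilon/2}$ for all
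$n$ above some constant, and smaller graphs can be solved by enumeration. By
Zuckerman's theorem, P=NP.\qed
\end{proof}

The size of the clique matters here. The reduction of Cao and Yang adds $n^2$
nodes, and in the resulting graph every solution is within a factor $n+1$ of the
optimum. In terms of the size of that graph, it therefore yields only the
exponent $1/2-\epsilon$. A clique of $n$ nodes yields the exponent $1-\epsilon$
that they state.

For sparse graphs we return to the subdivision. We use the classical fact that
MAX-CUT on graphs of maximum degree three is MAXSNP-hard and APX-hard
(Papadimitriou and Yannakakis, 1991; Alimonti and Kann, 2000). Both properties
are passed on by L-reductions. An L-reduction consists of polynomial time maps,
one carrying instances forward and one carrying solutions back, for which there
are constants $\alpha$ and $\beta$ such that the new optimum is at most $\alpha$
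times the old one, and the additive error of the solution carried back is at
most $\beta$ times that of the given solution.

\begin{theorem}\label{sparse}
On graphs of maximum degree at most three, and hence on graphs of maximum degree
at most four, the maximum independent cut problem is MAXSNP-hard and APX-hard.
\end{theorem}

\begin{proof}
Let $G$ have maximum degree at most three, and take $G'$, $m$ and $M$ as in the
proof of Theorem~\ref{np}. Old nodes keep their degrees and new nodes have
degree two, so $G'$ also has maximum degree at most three. Carry a solution $C$
for $G'$ back to $C\cap N$. A random set cuts $m/2$ edges of $G$ on average, so
$m\leq 2M$. By (\ref{opt}) and (\ref{up}),
\begin{equation}
OPT(G')\leq 5M,\qquad M-e_G(C\cap N)\leq OPT(G')-e_{G'}(C).\label{L}
\end{equation}
This is an L-reduction with $\alpha=5$ and $\beta=1$.\qed
\end{proof}

An explicit constant comes from Berman and Karpinski (1999), the paper that also
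supplies Cao and Yang's MAX-2SAT bound. It shows that approximating MAX-CUT on
graphs of maximum degree three within any constant ratio below $332/331$ is
NP-hard.

\begin{corollary}
Unless P=NP, no polynomial time algorithm approximates the maximum independent
cut on graphs of maximum degree at most three within a constant ratio
$r<1+1/1659$.
\end{corollary}

\begin{proof}
For such an $r$, the constant $\delta=5(1-1/r)$ is less than $1/332$. If $C$ is
a solution for $G'$ within ratio $r$, then (\ref{L}) gives
\begin{equation*}
M-e_G(C\cap N)\leq(1-1/r)\,OPT(G')\leq\delta M.
\end{equation*}
So $C\cap N$ approximates the maximum cut of $G$ within
$1/(1-\delta)<332/331$.\qed
\end{proof}

\section{Concluding remarks}
The subdivision also determines the complexity of minimizing frustration at
intermediate payoffs, a case that Cao and Yang leave for further study. By
symmetry, let $\pi_A\geq\pi_B>0$. By (\ref{up}), every action profile on $G'$
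has at least $m-M$ edges whose ends play alike, and each of them costs at least
$\pi_B$. If the $B$ players form the independent set built in the proof of
Theorem~\ref{np}, there are exactly $m-M$ such edges, and each costs $\pi_B$.
Hence the minimum frustration on $G'$ is $\pi_B(m-M)$. Minimizing frustration is
therefore NP-hard for every fixed pair $\pi_A,\pi_B>0$, even when all degrees
are at most three.

Equation (\ref{deg}) says that the objective is the weight of an independent
set, with degrees as weights. This quantity is often called the volume; see
Ghoshal et al.\ (2026) for its role in approximating MAX-CUT. Two consequences
follow. (i) On claw-free graphs, which Cao and Yang ask about, the problem is
solved in polynomial time by the weighted independent set algorithm of Minty
(1980), as corrected by Nakamura and Tamura (2001). (ii) On regular graphs of
positive degree, the problem is the maximum independent set problem with a
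rescaled objective. The hardness bounds known for that problem on 3-regular
graphs (Chleb\'{\i}k and Chleb\'{\i}kov\'{a}, 2006) thus apply as they stand,
and they give a larger constant than our corollary. Since this amounts to
quoting the hardness of a special case of the problem under study, we have not
used it. Theorems~\ref{np} and~\ref{sparse} start from a problem with no
independence constraint.

\end{document}
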